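# Sparsity of Relaxed Greedy Algorithms on Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The prior dependent relaxed greedy algorithm is designed to be run for a long time, and every iteration may add a new atom to its estimator. In this paper, we ask how many atoms it keeps using when it is never stopped. We prove that label noise forces these atoms to span a space of dimension $\mathcal O(m^{p/(p+\min\{\gamma,2\})})$, up to a logarithm when $\gamma=2$. Here $m$ is the sample size, $p$ is the capacity exponent of the dictionary, and $\gamma$ describes the edges of the noise distribution. The exponent is exact for $1\le p<2$. In particular, uniform noise can cost a power of $m$ more atoms than Gaussian noise. For $s$-Hölder kernels in dimension $d$ and $\gamma>2$, the bound is $m^{d/(2d+2s)}$, which is the least number of atoms compatible with the learning rate. No incoherence, moment, or sparsity assumption is needed. For separated dictionaries and Gaussian noise, we also bound the number of atoms selected during the entire run.**

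***Index Terms*— Covering number, learning theory, relaxed greedy algorithm, representer theorem, sparsity.**

## I. Introduction

A LEARNED function is judged by its accuracy and by the cost of storing and evaluating it. When the function is assembled from a dictionary, this cost is governed by the number of dictionary elements, or atoms, that it contains. Greedy algorithms control the cost by adding one atom at a time and stopping early [2], [12], [20].

Lin *et al.* [13] proposed a relaxed greedy algorithm (RGA) whose steps are truncated according to a prior parameter, so that early stopping becomes unnecessary. For $s$-Hölder kernels in dimension $d$, they gave the learning rate $m^{-(d+2s)/(2d+2s)}$. The idea was later developed for kernel boosting [23]. Once early stopping is abandoned, nothing visibly limits the number of atoms. Yet one experiment in [13], with 1000 noisy samples, 400 atoms, and 2000 iterations, ends with about 19 atoms in use.

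The RGA converges to an $l^1$-constrained least squares fit, and several results describe the sparsity of such fits. Representer theorems provide a solution with about $m$ atoms [6]. Smaller bounds are available for sparse targets under restricted eigenvalue conditions [4], and for small noise under nondegeneracy conditions [7]. For Gaussian noise, Stein's formula identifies the expected dimension of the active face with the degrees of freedom [15], [21]; see [3] for the variance and [18] for continuous dictionaries. Meyer and Woodroofe [15] used this identity to count the steps of isotonic regression, which is the closest precedent for our work. A related self-regularization occurs for maximum likelihood in Gaussian mixtures [10], [17].

In this paper, we bound the number of atoms under the covering number condition that underlies the learning rate in [13]. For Gaussian noise, a bound in expectation could also be obtained from Stein's formula and entropy estimates. Our argument is a change of variables that needs neither a smooth density nor any moment. It shows that the answer depends on the edges of the noise distribution, and it yields the exact exponent on both sides of a transition. We know of no earlier bound below the order $m$ in this generality.

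Section II fixes the notation. Section III formulates the question and states the results. Section IV constructs examples that attain the bounds, Section V proves the upper bounds, and Section VI concludes.

## II. Preliminaries

### A. Learning Setting

Let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be a sample from a distribution $\rho$ on $X\times\mathbf R$. When the regression function exists it is denoted by $f_\rho$, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Our upper bounds hold for every fixed set of inputs, the labels being independent with laws $\rho(\cdot|x_i)$.

We identify a function with its vector of values in $\mathbf R^m$. The Euclidean product and norm are $u\cdot v$ and $|u|$, and

$$\langle u,v\rangle_m:=\frac{u\cdot v}{m},\qquad \|u\|_m^2:=\langle u,u\rangle_m,\qquad \|u\|_I^2:=\frac1{|I|}\sum_{i\in I}u_i^2$$

for nonempty $I\subset\{1,\dots,m\}$. The least number of balls of radius $\varepsilon$ that cover a set $T$ is $\mathcal N(T,\varepsilon,\|\cdot\|)$.

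### B. Relaxed Greedy Algorithm

Given a dictionary $D_n=\{g_i\}_{i=1}^n$, put $D_n^*:=\{\pm g_i/\|g_i\|_m\}$. The RGA of [13] with prior parameter $\mathcal B>0$ starts from $f_0=0$ and sets

$$f_k:=\alpha_kf_{k-1}+\beta_kg^k,\qquad \alpha_k:=1-1/k. \tag{1}$$

Here $g^k$ maximizes $\langle y-\alpha_kf_{k-1},g\rangle_m$ over $D_n^*$, with ties broken arbitrarily, and $\beta_k$ minimizes $\|y-\alpha_kf_{k-1}-\beta g^k\|_m$ over $\beta\in[0,\mathcal B/k]$.

### C. Convex Geometry

Let $K:=\mathcal B\operatorname{conv}(D_n^*)$. We write $\hat f=\hat f(y)$ for the projection of $y$ onto $K$, and $r:=y-\hat f$. Let $F(y)$ be the face of $K$ on which $v\mapsto r\cdot v$ is maximal. It contains $\hat f$.

For each face $F$, the sum of the relative interiors of $F$ and of its normal cone is an open cell. These cells are disjoint and cover $\mathbf R^m$ up to a null set. We call their points *regular*. On the cell of $F$, we have $F(y)=F$, and $\hat f$ is the orthogonal projection onto the affine hull of $F$. Thus, at a regular point, the derivative $P=P(y)$ of $\hat f$ is an orthogonal projector, and

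$$\dim F(y)=\sum_{i=1}^mP_{ii},\qquad 0\le P_{ii}\le1. \tag{2}$$

Let $\zeta$ be a standard Gaussian vector with density $\varphi$. The Wills functional [9], [16] of a compact set $T$ is, in the normalization used here,

$$W(T):=\int\sup_{v\in T}\varphi(t-v)\,dt=\mathbf E\sup_{v\in T}e^{\zeta\cdot v-|v|^2/2}. \tag{3}$$

## III. Persistent Atoms and Their Number

### A. Motivation

With $b_l:=l\beta_l\in[0,\mathcal B]$, the recursion (1) gives

$$f_k=\frac1k\sum_{l\le k}b_lg^l,\qquad 2f_{2k}-f_k=\frac1k\sum_{k<l\le2k}b_lg^l. \tag{4}$$

Call an atom *persistent* if it is selected infinitely often. The weights of all other atoms in $f_k$ tend to zero. For large $k$, those atoms are absent from the Richardson extrapolation $2f_{2k}-f_k$ (cf. [1]). By the triangle inequality, this estimator inherits, up to a factor 9, any bound on $\|f-f_\rho\|_\rho^2$ that holds for both $f_k$ and $f_{2k}$. We therefore study

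$$N:=\text{the dimension of the span of the persistent atoms in }\mathbf R^m.$$

If any $N+1$ elements of $D_n$ are linearly independent on the sample, then $N$ is exactly the number of persistent atoms up to sign. For Gaussian kernels with distinct centers and inputs with a density, this holds almost surely whenever $N<m$.

### B. Limit of the Algorithm

Let $\lambda:=\max_{g\in D_n^*}\langle r,g\rangle_m$ and $\Delta(g):=\lambda-\langle r,g\rangle_m$. Then $\langle r,\hat f\rangle_m=\mathcal B\lambda$ and $0\le\Delta(g)\le2\lambda$. Moreover, $\Delta(g)=0$ if and only if $\mathcal Bg\in F(y)$. The next statement adapts standard arguments for conditional gradient methods to the truncated step.

*Proposition 1:* For every $y$ and $k\ge1$,

$$\|f_k-\hat f\|_m\le\frac{\mathcal B}{\sqrt k},\qquad \sum_{l\le k}l\,\Delta(g^l)\le\mathcal Bk,\qquad \Delta(g^k)\le\frac{3\mathcal B}{\sqrt k}, \tag{5}$$

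and $\hat f$ lies in the span of the persistent atoms. For almost every $y$, this span equals $\operatorname{span}F(y)$, so that

$$\dim F(y)\le N\le\dim F(y)+1. \tag{6}$$

*Proof:* Put $e_k:=k(\hat f-f_k)$ and $w_k:=k(y-\alpha_kf_{k-1})=kr+e_{k-1}+\hat f$. The choice of $g^k$ gives $\langle w_k,\mathcal Bg^k\rangle_m\ge\langle w_k,\hat f\rangle_m$. The choice of $b_k$ then gives

$$\|kr+e_k\|_m^2=\|w_k-b_kg^k\|_m^2\le\|w_k-\mathcal Bg^k\|_m^2\le\|kr+e_{k-1}\|_m^2+\mathcal B^2.$$

Furthermore,

$$\langle r,e_k-e_{k-1}\rangle_m=(\mathcal B-b_k)\lambda+b_k\Delta(g^k)\ge\mathcal B\Delta(g^k)/2.$$

Expanding the squares and summing, we obtain $\|e_k\|_m^2+\mathcal B\sum_{l\le k}l\Delta(g^l)\le k\mathcal B^2$. This proves the first two inequalities. If $\Delta(g^*)=0$, then $\langle w_k,g^k-g^*\rangle_m\ge0$ implies

$$k\Delta(g^k)\le2\|e_{k-1}+\hat f\|_m\le2\mathcal B(\sqrt{k-1}+1)\le3\mathcal B\sqrt k.$$

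Let $V$ be the span of the persistent atoms. By (5), each of them has $\Delta(g)=0$, so $V\subset\operatorname{span}F(y)$. By (4) and (5), $\hat f\in V$. Finally, if a subspace $V'$ does not contain a face $F$, the points of the cell of $F$ with $\hat f(y)\in V'$ form a null set. There are finitely many faces and finitely many subspaces spanned by atoms. Hence $F(y)\subset V$ for almost every $y$. ∎

### C. Sparsity Rate

We make two assumptions. The first is the $l^2$ empirical covering condition used in [13]: for some $A>0$ and $0<p<2$,

$$\log\mathcal N(\operatorname{conv}D_n^*,\varepsilon,\|\cdot\|_I)\le(A/\varepsilon)^p\qquad\text{for all }\varepsilon>0\text{ and all }I. \tag{7}$$

The second says that the labels are noisy. The distribution function $G_x$ of $\rho(\cdot|x)$ is absolutely continuous, and for some $\sigma,\gamma>0$,

$$G_x'(t)\le\sigma^{-1}\min\{G_x(t),1-G_x(t)\}^{1-1/\gamma} \tag{8}$$

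for almost all $t$ with $0<G_x(t)<1$.

For $\gamma=1$, condition (8) just means that the density is bounded. Gaussian, Laplace, and Student noise satisfy it for every $\gamma$, with a suitable $\sigma$. Noise on an interval satisfies it if its density is locally bounded inside the interval and behaves like the $(\gamma-1)$th power of the distance to each endpoint.

*Theorem 1:* Assume (7) and (8). Let $\bar\gamma:=\min\{\gamma,2\}$ and

$$N_*:=\Big((A\mathcal B/\sigma)^{\bar\gamma}\,m\Big)^{\frac p{p+\bar\gamma}}.$$

If $\gamma\ne2$ and $0<\delta<1$, then with confidence $1-\delta$,

$$N\le C\Big(N_*+\log m\,\log\frac m\delta\Big), \tag{9}$$

where $C$ depends only on $p$ and $\gamma$. If $\gamma=2$, the same holds with $N_*\log m$ in place of $N_*$.

*Corollary 1:* Let $X\subset\mathbf R^d$ be bounded, $0<s\le1$, and $D_n=\{\phi(z_i,\cdot)\}_{i=1}^n$ with $z_i\in X$, where

$$|\phi|\le1,\qquad|\phi(z,x)-\phi(z',x)|\le C_s|z-z'|^s,\qquad\|\phi(z_i,\cdot)\|_m\ge c_0>0. \tag{10}$$

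If (8) holds with $\gamma>2$, then with confidence $1-\delta$,

$$N\le C\Big((\mathcal B/\sigma)^{\frac d{d+s}}\,m^{\frac d{2d+2s}}+\log m\,\log\frac m\delta\Big),$$

where $C$ depends only on $X,s,C_s,c_0$, and $\gamma$.

*Remark 1:* For symmetric kernels, the first two conditions in (10) are those of [13]. The third controls the normalization, and it is automatic for Gaussian and inverse multiquadric kernels. The bound involves neither $n$ nor $f_\rho$. Its order is below $\sqrt m$, whereas the error estimate of [13] calls for $m^{(d+2s)/(2d+2s)}$ iterations, which is above $\sqrt m$.

The proof also improves the representer theorem for infinite dictionaries.

*Corollary 2:* Let $D=-D\subset\mathbf R^m$ be compact, not necessarily normalized, and let $\operatorname{conv}D$ satisfy (7). Assume (8) with $\gamma\neq2$. With confidence $1-\delta$, the least squares fit over $\mathcal B\operatorname{conv}D$ is a convex combination of points of $\mathcal BD$ whose number is at most the right side of (9).

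The next theorem shows that the exponent in Theorem 1 is exact for $1\le p<2$, and that an assumption on the noise is necessary.

*Theorem 2:* Let $\mathcal B=1$ and let $m$ be sufficiently large. In each of the following statements, $f_\rho\in K$, and the constants $c,A,\sigma,C_s,c_0$ do not depend on $m$.

1) Given $d$, $s$, and $C_0$, let $\rho_X$ be uniform on $[0,1]^d$. There are a dictionary satisfying (10) and a target $f_\rho$ such that every linear combination $f$ of at most $cm^{d/(2d+2s)}$ functions $\phi(z,\cdot)$ has
$$\|f-f_\rho\|_\rho^2>C_0m^{-\frac{d+2s}{2d+2s}}.$$
Moreover, for every centered noise of variance at most one, $N\ge cm^{d/(2d+2s)}$ with probability at least $1/3$.

2) Given $1\le p<2$ and $0<\gamma<2$, there are inputs, a dictionary, and bounded noise satisfying (7) and (8) such that $N\ge cm^{p/(p+\gamma)}$ with probability at least $1/3$. For $\gamma=1$, the noise is uniform on $[-1,1]$.

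3) Given $d$ and $s$, there are inputs and a dictionary satisfying (10) such that, for noise uniform on $\{-1,1\}$, $N>m/2$ with probability at least $1/3$.

*Remark 2:* The favorable case can always be enforced. For $\gamma\ge1$, the right side of (8) is concave in $G_x(t)$, so Jensen's inequality shows that (8) survives convolution with any distribution. Adding independent noise with density proportional to $(1-t^2)_+^2$ to arbitrary labels therefore gives $\gamma=3$. This leaves $f_\rho$ unchanged and keeps bounded labels bounded.

Our last result also counts the atoms that are not persistent.

*Theorem 3:* Let $y=f_\rho+\sigma\zeta$ with $\|f_\rho\|_m\le M$, and let $j\ge\log_2(2nW(K/\sigma))$ be an integer. Suppose that every $g_i/\|g_i\|_m$ has $\|\cdot\|_m$-distance at least $\kappa>0$ from the span of any $j$ or fewer other elements of $D_n$. Put

$$L:=\Big(1+\frac{M+\mathcal B}{\sigma}\Big)\kappa^{-2}\sqrt{m\log(2n)}.$$

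Then, counting distinct atoms, and with an absolute constant $C$,

$$\mathbf E\,\#\{g^k:k\ge72L^2\}\le60j,\qquad \mathbf E\,\#\{g^k:k\ge1\}\le60j+CL\log(2L).$$

*Remark 3:* Under (7), Lemma 1 below permits $j$ of order $m^{p/(p+2)}+\log n$. For any dictionary, McMullen's inequality $\log W(T)\le\mathbf E\sup_{v\in T}\zeta\cdot v$ for convex $T$ [14], [16] gives $\log W(K/\sigma)\le(\mathcal B/\sigma)\sqrt{2m\log(2n)}$. Hence, if $n$ is polynomial in $m$ and $\kappa$ is bounded below, the entire infinite run uses $\mathcal O(\sqrt m\log^{3/2}m)$ atoms on average.

## IV. Extremal Examples

In this section, we prove Theorem 2. Throughout, $y=f_\rho+\xi$.

*First example.* Let $q:=\lfloor\epsilon m^{1/(2d+2s)}\rfloor$, where $0<\epsilon\le1$ satisfies $\epsilon^{-d-2s}>64\max\{C_0,8\}$. For $\omega\in\{1,\dots,q\}^d$, put $z_\omega:=\omega/q$ and $e_\omega(x):=\cos(2\pi\omega\cdot x)$. Define

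$$\phi(z,x):=\frac12+\frac12\sum_\omega\Big(\frac1{2q}-|z-z_\omega|\Big)_+^se_\omega(x).$$

At most one term of the sum is nonzero for each $z$. Thus (10) holds with $C_s=1$ and $c_0=1/4$ for large $m$. The dictionary consists of the $n=q^d$ functions $\phi(z_\omega,\cdot)=(1+ae_\omega)/2$, where $a:=(2q)^{-s}$. Let $f_\rho$ be their average, which belongs to $K$.

A combination $f$ of at most $n/2$ functions $\phi(z,\cdot)$ is orthogonal to at least half of the $e_\omega$. Therefore,

$$\|f-f_\rho\|_\rho^2\ge\frac{a^2}{16n}\ge\frac{q^{-d-2s}}{64}>\max\{C_0,8\}\,m^{-\frac{d+2s}{2d+2s}}. \tag{11}$$

This is the first assertion of 1).

Let $V$ be the span of $1$ and the $e_\omega$. After normalization in $L^2_{\rho_X}$, their empirical Gram matrix has expected squared Frobenius distance at most $4(n+1)^2/m=o(1)$ from the identity. So, with probability tending to one, $\|f\|_\rho^2\le2\|f\|_m^2$ on $V$.

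Since $f_\rho\in K\subset V$, the norm $\|\hat f-f_\rho\|_m$ is at most that of the projection of $\xi$ onto $V$. By Markov's inequality, its square is at most $4n/m$ with probability at least $1/2$. Hence, with probability at least $1/3$,

$$\|\hat f-f_\rho\|_\rho^2\le8n/m\le8m^{-\frac{d+2s}{2d+2s}}.$$

By Proposition 1, $\hat f$ is a combination of $N$ atoms. Now (11) forces $N>n/2$, which proves 1).

*A common construction.* Fix $m$ distinct inputs, an integer $1\le j<m$, and $0<a\le1$. Take the atoms $g_S:=\mathbf 1+a\mathbf 1_S$, where $S$ ranges over the subsets of size $j$. They have a common norm $\nu:=\|g_S\|_m\in[1,2]$. With $b:=a/\nu$, the set

$$H:=\operatorname{conv}\{g_S/\nu\}=\Big\{\nu^{-1}\mathbf 1+u:\ 0\le u_i\le b,\ \sum_iu_i=jb\Big\}$$

is a face of $K$. Let $f_\rho$ be its barycenter, which is constant, and suppose $|\xi_i|\le1$. The projection of $y$ onto $H$ is given by

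$$u_i=\min\{(\xi_i-\vartheta)_+,b\},\qquad\text{with }\vartheta\text{ chosen so that }\sum_iu_i=jb. \tag{12}$$

Its residual $r$ satisfies $\sum_ir_i=\sum_i\xi_i$ and $|r_i|\le2$. If

$$\sum_i\xi_i\ge2aj, \tag{13}$$

then $r\cdot g_S\ge0$ for all $S$. In that case the maximum of $r\cdot v$ over $K$ is attained on $H$, so (12) is also the projection onto $K$. In both examples below, the $\xi_i$ are independent, identically distributed, and symmetric, and $aj=o(\sqrt m)$. The probability of (13) thus tends to $1/2$.

*Second example.* Take $j:=\lfloor(m/128)^{p/(p+\gamma)}\rfloor$ and $a:=j^{-1/p}$, so that $aj\le\sqrt j$. Let $\mathbf P(\xi_i>1-t)=t^\gamma/2$ for $0\le t\le1$. Then (8) holds with $\sigma=2^{1/\gamma}/\gamma$.

To verify (7), note that $\operatorname{conv}D_n^*$ lies in the sum of the segment $[-\mathbf 1,\mathbf 1]$ and the unit ball of $l^p$. By Schütt's theorem [19], the unit ball of $l^p$ in $\mathbf R^I$ is covered by $2^{k-1}$ Euclidean balls of radius

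$$C_p\Big(\frac{\log(1+|I|/k)}{k}\Big)^{\frac1p-\frac12}\ \text{ if }k\le|I|,\qquad C_p2^{-k/|I|}|I|^{\frac12-\frac1p}\ \text{ if }k>|I|.$$

After division by $\sqrt{|I|}$, both radii are $\mathcal O(k^{-1/p})$ uniformly in $I$. This gives (7) with $A$ depending only on $p$.

The number of indices with $\xi_i>1-b/2$ is binomial with mean at least $mj^{-\gamma/p}/32\ge4j$. It exceeds $2j$ with probability tending to one. On this event $\vartheta>1-b$, since otherwise $\sum_iu_i>jb$. Hence all $u_i<b$, and more than $j$ of them lie in $(0,b)$.

The point (12) can then be moved within $H$, in both directions, along every vector of sum zero supported on these coordinates. Every face containing it has dimension at least $j$. Together with (13) and (6), this proves 2).

*Third example.* Take $m$ points of $[0,1]^d$ with mutual distances at least $h\in(0,1]$ as both inputs and centers. Let $\phi(z,x):=(1+(h-|z-x|)_+^s)/2$. This satisfies (10), and it gives the common construction with $j=1$ and $a=h^s$.

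For $\xi_i=\pm1$, on the event (13), formula (12) shows that $\hat f$ is the average of the normalized atoms with $\xi_i=1$. There are more than $m/2$ of them. The $m$ atoms are linearly independent, so Proposition 1 gives $N>m/2$. This proves 3). ∎

## V. Proofs of the Upper Bounds

The proof of Theorem 1 consists of a decomposition of the dimension, a volume estimate, a capacity estimate, and a summation. Theorem 3 is proved last.

### A. Decomposition Strategy

By (8), $y$ has a density, so (2) and (6) hold almost surely. We split the sum in (2) according to how extreme the labels are. The variables $U_i:=G_{x_i}(y_i)$ are independent and uniform on $(0,1)$. For $\ell\ge0$, let

$$I_\ell:=\{i:U_i\le2^{-\ell}\},\qquad S_\ell:=I_{\ell+1}\setminus I_{\ell+2},\qquad \mathcal D_\ell:=\sum_{i\in S_\ell}P_{ii}.$$

For every integer $J\ge0$,

$$\sum_{i:\,U_i\le1/2}P_{ii}\le\sum_{\ell<J}\mathcal D_\ell+|I_J|. \tag{14}$$

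The indices with $U_i>1/2$ are treated by replacing $y$ with $-y$, which preserves (8) and $P$.

### B. Volume Estimate

Let $K_I$ be the restriction of $K$ to the coordinates in $I$. For Gaussian labels, the following inequality is a consequence of the expression of $W$ through intrinsic volumes [9], [16]. We need it after arbitrary increasing transformations of the coordinates.

*Proposition 2:* Let $y_i=\psi_i(\zeta_i)$ for $i\in I$, where $\zeta$ is standard Gaussian in $\mathbf R^I$ and each $\psi_i$ is strictly increasing. Let the other coordinates of $y$ be fixed, and suppose that $y$ is regular almost surely. For $\theta>0$, put $S:=\{i\in I:\psi_i'(\zeta_i)\ge1/\theta\}$. Then

$$\mathbf E\,2^{\sum_{i\in S}P_{ii}}\le W(\theta K_I).$$

*Proof:* Define $\Psi(\zeta):=\zeta+\theta\hat f(y)_I$. For $\zeta\ne\zeta'$, with corresponding labels $y,y'$, we have

$$(\Psi(\zeta)-\Psi(\zeta'))\cdot(y-y')_I=(\zeta-\zeta')\cdot(y-y')_I+\theta(\hat f(y)-\hat f(y'))\cdot(y-y').$$

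The first term is positive because the $\psi_i$ are strictly increasing. The second is nonnegative because projection onto a convex set is monotone. Thus $\Psi$ is injective.

Let $\Omega$ be the set of full measure on which $y$ is regular and every $\psi_i$ is differentiable at $\zeta_i$. On $\Omega$, the derivative of $\Psi$ is $\mathrm{Id}+\theta P_{II}\Lambda$, where $\Lambda:=\operatorname{diag}(\psi_i'(\zeta_i))$ and $P_{II}$ is a principal submatrix of $P$. The matrix $\theta\Lambda$ dominates the coordinate projector $E_S$. Hence

$$\begin{aligned}\det\Psi'&=\det(\mathrm{Id}+\theta P_{II}^{1/2}\Lambda P_{II}^{1/2})\ge\det(\mathrm{Id}+P_{II}^{1/2}E_SP_{II}^{1/2})\\&=\det(\mathrm{Id}+P_{SS})\ge2^{\operatorname{tr}P_{SS}}.\end{aligned}$$

The last step holds because the eigenvalues of $P_{SS}$ lie in $[0,1]$, where $1+t\ge2^t$.

Let $h(t):=\sup_{v\in\theta K_I}\varphi(t-v)$. Since $\Psi(\zeta)-\zeta\in\theta K_I$, we have $\varphi(\zeta)\le h(\Psi(\zeta))$. The change of variables formula holds for any injective map that is differentiable at every point of a measurable set [8, Theorem 263D]. It gives

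$$\mathbf E\,2^{\operatorname{tr}P_{SS}}\le\int_\Omega h(\Psi(\zeta))\det\Psi'(\zeta)\,d\zeta=\int_{\Psi(\Omega)}h\le W(\theta K_I).\qquad∎$$

*Proposition 3:* Assume (8), and let $\theta_\ell:=2^{1+(\ell+2)/\gamma}/\sigma$. Then

$$\mathbf E\big[2^{\mathcal D_\ell}\,\big|\,I_\ell\big]\le W(\theta_\ell K_{I_\ell}),$$

where the right side is read as $1$ if $I_\ell$ is empty.

*Proof:* Let $Q_i$ be the quantile function of $G_{x_i}$. It is strictly increasing, and $y_i=Q_i(U_i)$ almost surely. For $0<u<u'\le1/2$, condition (8) gives

$$Q_i(u')-Q_i(u)\ge\sigma\int_{Q_i(u)}^{Q_i(u')}G_{x_i}^{1/\gamma-1}G_{x_i}'\,dt=\sigma\int_u^{u'}w^{1/\gamma-1}dw.$$

Thus $Q_i'(u)\ge\sigma u^{1/\gamma-1}$ almost everywhere on $(0,1/2)$.

Condition on $I_\ell$ and on the labels outside $I_\ell$. For almost every such conditioning, $y$ is still regular almost surely. Moreover, $U_i=2^{-\ell}\Phi(\zeta_i)$ for $i\in I_\ell$, where $\Phi$ is the standard normal distribution function and $\zeta$ is standard Gaussian. Set $\psi_i(t):=Q_i(2^{-\ell}\Phi(t))$.

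If $i\in S_\ell$, then $1/4<\Phi(\zeta_i)\le1/2$, so $\Phi'(\zeta_i)>1/4$ and

$$\psi_i'(\zeta_i)\ge\frac\sigma4\,U_i^{1/\gamma-1}2^{-\ell}\ge\frac\sigma2\,U_i^{1/\gamma}\ge\frac1{\theta_\ell}.$$

Apply Proposition 2, and then average over the labels outside $I_\ell$. ∎

### C. Capacity Estimate

The following bound is a special case of the metric characterization of $W$ in [16]. We include its short proof.

*Lemma 1:* Under (7), $\log W(\theta K_I)\le C_p(\theta^2A^2\mathcal B^2|I|)^{p/(p+2)}$.

*Proof:* Let $T:=\theta K_I$ and $H:=\theta A\mathcal B\sqrt{|I|}$, so that $\log\mathcal N(T,\varepsilon,|\cdot|)\le(H/\varepsilon)^p$. With $u:=H^{p/(p+2)}$, cover $T$ by at most $e^{u^2}$ balls of radius $u$. Let $T'$ be the part of $T$ in one of these balls, translated so that the center is the origin. Dudley's entropy bound [5, Chap. 13] gives

$$\mathbf E\sup_{v\in T'}\zeta\cdot v\le C\int_0^u(H/\varepsilon)^{p/2}d\varepsilon=C_pu^2.$$

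The supremum is a $u$-Lipschitz function of $\zeta$. Every such function $Z$ satisfies $\mathbf Ee^{Z-\mathbf EZ}\le e^{u^2/2}$ [5, Theorem 5.5]. By (3), $\log W(T')\le(C_p+1/2)u^2$. The lemma follows because $W$ is translation invariant and subadditive under unions. ∎

### D. Final Derivation of the Sparsity Estimate

*Proof of Theorem 1:* Put $R:=A\mathcal B/\sigma$ and $t:=\log(4m/\delta)$. Let $J$ be the least nonnegative integer with $m2^{-J}\le N_*+t$. Then $J\le\lceil\log_2m\rceil\le m-1$.

The binomial variable $|I_\ell|$ satisfies $\mathbf Ee^{|I_\ell|}\le\exp(2m2^{-\ell})$. By Markov's inequality and Proposition 3, each of the $2J+1$ inequalities

$$|I_\ell|\le2m2^{-\ell}+t\quad(\ell\le J),\qquad \mathcal D_\ell\log2\le\log W(\theta_\ell K_{I_\ell})+t\quad(\ell<J)$$

fails with probability at most $e^{-t}$. So all of them hold with confidence $1-\delta/2$. In that case $|I_\ell|\le3m2^{-\ell}$ for $\ell<J$, and Lemma 1 bounds the right side of (14) by

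$$C\sum_{\ell<J}\Big(R^2m\,2^{\ell(2/\gamma-1)}\Big)^{\frac p{p+2}}+2N_*+(2J+3)t. \tag{15}$$

If $\gamma>2$, the sum is a decreasing geometric series with first term $N_*$. If $\gamma=2$, it equals $JN_*$. If $\gamma<2$, it is an increasing geometric series. Each of its terms is then at most $N_*$, because $2^\ell<m/N_*$ and

$$R^2m\,(m/N_*)^{2/\gamma-1}=(R^\gamma m)^{2/\gamma}N_*^{1-2/\gamma}=N_*^{(p+2)/p}.$$

The same argument applies to the indices with $U_i>1/2$. By (2), with confidence $1-\delta$, the asserted bound holds for $\dim F(y)+1$. Now use (6). ∎

*Proof of Corollary 1:* By (10), the class $\{\pm\phi(z,\cdot):z\in X\}$ has covering numbers $\mathcal O(\varepsilon^{-d/s})$ in the uniform norm. If a class bounded by one has covering numbers at most $C\varepsilon^{-v}$ in $L^2$ of a probability measure, then its convex hull has logarithmic covering numbers at most $C'\varepsilon^{-2v/(v+2)}$, with $C'$ depending only on $C$ and $v$ [22, Theorem 2.6.9]. The set $D_n^*$ lies in $c_0^{-1}$ times this convex hull. Hence (7) holds with $p=2d/(d+2s)$, and Theorem 1 applies. ∎

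*Proof of Corollary 2:* The bound on $\dim F(y)+1$ did not use the normalization of the atoms. Apply it to increasing finite symmetric subsets of $D$ with dense union. By Carathéodory's theorem, each of the corresponding fits has the required representation with probability at least $1-\delta$. By Fatou's lemma, with probability at least $1-\delta$, infinitely many of them do. The fits converge to the projection onto $\mathcal B\operatorname{conv}D$, and compactness allows us to pass to the limit in the atoms and the weights. ∎

### E. Atoms That Are Not Persistent

*Proof of Theorem 3:* We first show that few atoms have small $\Delta(g)$. Put

$$\Gamma:=1+\frac{M+\mathcal B}\sigma,\quad q:=2\log(2n),\quad\eta:=\frac1{\Gamma\sqrt{qm}},\quad\varepsilon:=\frac{\mathcal B\kappa^2\eta}2=\frac{\mathcal B}{2\sqrt2L}.$$

Fix $g\in D_n^*$ and let $v:=\mathcal Bg$. Let $\Omega_g$ be the set of $y$ such that $\dim F(y)\ge j$ or $F(y)$ contains $v$ or $-v$.

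Move the labels toward $v$ along $y_t:=v+e^{-t}(y-v)$, and let $\hat f_t,r_t,P_t$ correspond to $y_t$. The function $h(t):=\langle r_t,\hat f_t-v\rangle_m$ is nonnegative and locally Lipschitz, with $h(0)=\mathcal B\Delta(g)$. By Fubini's theorem, almost surely $y_t$ is regular for almost every $t$. Since $\dot y_t=v-\hat f_t-r_t$ and $P_tr_t=0$, at those times

$$h'(t)=-\|(\mathrm{Id}-P_t)(v-\hat f_t)\|_m^2-h(t).$$

The norm here is the distance from $v$ to the affine hull of $F(y_t)$. If $y_t\notin\Omega_g$, that hull lies in the span of at most $j$ other atoms, so $h'(t)\le-\mathcal B^2\kappa^2$. Consequently, if $\Delta(g)\le\varepsilon$, the path spends at least half of the interval $[0,\eta]$ in $\Omega_g$. This gives

$$\mathbf P(\Delta(g)\le\varepsilon)\le2\sup_{0\le t\le\eta}\mathbf P(y_t\in\Omega_g). \tag{16}$$

Let $Z_t$ be the density of the law of $y_t$ with respect to that of $y$, and let $w:=(q-1)(1-e^{-2t})$. A Gaussian integral gives

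$$\log\mathbf EZ_t(y)^q=m\Big((q-1)t-\frac12\log(1+w)\Big)+\frac{q(q-1)(1-e^{-t})^2|f_\rho-v|^2}{2\sigma^2(1+w)}.$$

Using $\log(1+w)\ge w-w^2/2$ and $2t-2t^2\le1-e^{-2t}\le2t$, we bound this by $q(q-1)t^2m\Gamma^2$, which is at most $q$ for $t\le\eta$. Hölder's inequality now yields

$$\mathbf P(y_t\in\Omega_g)\le e\,\mathbf P(y\in\Omega_g)^{1-1/q}\le e^2\big(\mathbf P(y\in\Omega_g)+e^{-q}\big). \tag{17}$$

Proposition 2, applied to all coordinates with $\theta=1/\sigma$, shows that

$$\mathbf P(\dim F(y)\ge j)\le2^{-j}W(K/\sigma)\le1/(2n).$$

If $\dim F(y)<j$, the separation assumption allows $y\in\Omega_g$ for at most $2j$ elements $g\in D_n^*$. Thus $\sum_g\mathbf P(y\in\Omega_g)\le2j+1$. By (16) and (17),

$$\mathbf E\,\#\{g\in D_n^*:\Delta(g)\le\varepsilon\}\le2e^2(2j+2)\le60j.$$

By the third inequality of (5), $\Delta(g^k)\le\varepsilon$ whenever $k\ge9\mathcal B^2/\varepsilon^2=72L^2$. This proves the first assertion. By the second inequality of (5), each block $2^i\le k<2^{i+1}$ contains at most $2\mathcal B/\varepsilon=4\sqrt2L$ steps with $\Delta(g^k)>\varepsilon$. At most $1+\log_2(72L^2)$ blocks contain such a step, which proves the second assertion. ∎

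## VI. Concluding Remarks

We have shown that the prior dependent RGA becomes sparse without a stopping rule, and that the noise is responsible. First, the span of its persistent atoms is controlled by the same capacity exponent as its learning rate. Second, for $\gamma>2$ and Hölder kernels, the resulting order is the smallest that any estimator with that learning rate can guarantee. Finally, the order increases continuously as $\gamma$ falls below 2, and for binary noise it can be $m$.

*Remark 4:* The threshold $\gamma=2$ also separates regular from singular location families in parametric estimation [11]. Here it arises from (15). The fraction $2^{-\ell}$ of most extreme labels behaves like a sample of size $m2^{-\ell}$ with noise level $\sigma2^{-\ell/\gamma}$. For $\gamma<2$, this smaller sample can support more atoms than all the central labels together.

*Remark 5:* Two questions remain open. The second example uses exponentially many atoms and requires $p\ge1$. For Hölder kernels with uniform noise, our results therefore only place the worst-case exponent between $d/(2d+2s)$ and $2d/(3d+2s)$. Also, Theorem 1 concerns the persistent atoms alone. Our bound for the other atoms needs Gaussian noise and deteriorates as $\kappa\to0$, and we do not know their exact number for finely sampled smooth kernels.
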